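# Uniform Periods and Eventual Constancy in Ground Forward-Propagating DatalogMTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the long-run behaviour of a ground, forward-propagating DatalogMTL program depends on its database, over the rational timeline and with bounded intervals in programs and databases. First, we show that a program using only past diamonds, or only past boxes, has one period that serves all databases. This period is at most Ackermannian in the size of the program, and no primitive recursive bound is possible. We then show that, for each of these two fragments, deciding whether every database yields an eventually constant model is Ackermann-complete. Finally, with both operators, a single program can have arbitrarily long periods and the decision problem is undecidable.

## 1 Introduction

DatalogMTL [2] adds metric temporal operators to Datalog. In its forward-propagating fragment DatalogMTL$^{FP}$ [15], a rule may ask that an atom held at some point ($\Diamond$) or throughout ($\boxminus$) an interval in the past. Through recursion, a finite database can entail facts arbitrarily far in the future. Bellomarini, Nissl and Sallinger [1] sort the resulting models into three types: (i) finite, (ii) eventually constant, and (iii) eventually periodic.

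**Challenge.** A program is usually written before its data are known, so one wants guarantees for all databases. For type (i) this is understood: data-independent finite materialisability of bounded programs is ExpTime-complete [16]. Type (iii) always holds. For type (ii), the authors of [1] give sufficient conditions for programs that use only $\Diamond$ or only $\boxminus$.

They also propose a period that is read off a ground program, namely the least common multiple of the delays around the simple cycles of its dependency graph [1, Lemma 2 and the remark after Theorem 4]. This number is not always a period.

**Example 1.** Take the rules $\Diamond_{[1,1]}P_i\to Q_i$ for $i=1,\dots,4$. Arrange the pairs $12,13,14,23,24$ in a cycle. Whenever $kl$ follows $ij$, add $Q_i\wedge Q_j\to P_k$ and $Q_i\wedge Q_j\to P_l$. Every simple cycle has delay at most 4, so the proposed period divides 12. The facts $P_1@[0,0]$ and $P_2@[0,0]$ produce a model whose least period is 5.

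The example refutes one formula and leaves the underlying questions open. *Does a ground program have any period that is independent of the database? Can one decide whether all its models are of type (ii)?* Over the integers, a bounded ground program has finitely many states, and both answers are yes. Over the rationals, a database can put arbitrarily many timestamps into one time unit, and the program can keep all of them in circulation.

**Solution.** We read the contents of a time window as a word, and a program as a length-preserving map on words. If only one kind of operator occurs, this map is existential and positive, possibly after complementation. We show that the cycles of such a map have bounded length, however long the words are.

For ground bounded programs and bounded databases, we obtain the following results.

- With only $\Diamond$ or only $\boxminus$, there is a computable **period common to all databases** (Theorem 1).
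- In both fragments, the worst-case size of this period is **Ackermannian** (Theorems 1 and 2).
- In both fragments, deciding whether all models are of type (ii) is **Ackermann-complete** (Theorem 4).
- With both operators, there may be **no common period**, and the decision problem is **undecidable** (Theorems 3 and 5).

**Organization.** Section 2 fixes the setting. Sections 3 and 4 give upper and lower bounds on periods, and Section 5 treats the decision problem. Section 6 covers related work and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

**Syntax.** A *program* is a finite set of rules of the forms
$$P_1\wedge\dots\wedge P_n\to P\quad(n\ge0),\qquad \Diamond_\varrho Q\to P,\qquad \boxminus_\varrho Q\to P.$$
All atoms are ground, and $\varrho$ is a non-empty, bounded, non-negative interval with rational endpoints. A *$\Diamond$-program* contains no $\boxminus$, and a *$\boxminus$-program* contains no $\Diamond$. These are the ground bounded parts of the fragments DatalogMTL$_\Diamond$ and DatalogMTL$_\boxminus$ of [1].

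A *database* is a finite set of facts $P@\sigma$, where $\sigma$ is a bounded interval with rational endpoints. As in [1], it may mention any atom, including rule heads. Only Corollary 1 departs from these conventions.

**Semantics.** Time ranges over $\mathbb Q$. The body $\Diamond_\varrho Q$ holds at $t$ if $Q$ holds at some $t'$ with $t-t'\in\varrho$. The body $\boxminus_\varrho Q$ holds at $t$ if $Q$ holds at all such $t'$. We write $\Pi(D)$ for the least interpretation that contains $D$ and satisfies the rules of $\Pi$ at all times.

**Definition 1.** A rational $p>0$ is a *period* of $\Pi(D)$ if the same atoms hold at $t$ and $t+p$ for all sufficiently large $t$. It is a *uniform period* of $\Pi$ if it is a period of $\Pi(D)$ for every $D$. The program is *stabilising* if $\Pi(D)$ is eventually constant, possibly empty, for every $D$.

**Complexity.** Let $A_1(m)=2m$, $A_{k+1}(m)=A_k^m(1)$ and $\mathrm{Ack}(n)=A_n(n)$, where exponents denote iteration. A bound is *Ackermannian* if it has the form $\mathrm{Ack}(f(n))$, with $n$ the input size and $f$ primitive recursive. The class ACK consists of the problems decidable in Ackermannian time. Completeness refers to primitive recursive reductions [12].

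## 3 Uniform Periods

In this section, we turn programs into maps on words and bound the cycles of these maps.

**Definition 2.** A *valuation* over a non-empty linear order $I$ assigns a subset of $I$ to each of finitely many variables. *Expressions* are built from variables, $\emptyset$ and $I$ using $\cup$, $\cap$ and
$${\uparrow}E=\{x:\ y\in E\text{ for some }y<x\},\qquad {\downarrow}E=\{x:\ y\in E\text{ for some }y>x\}.$$
*Mixed* expressions may also use ${\Uparrow}E$ and ${\Downarrow}E$, defined with "all" in place of "some". The *depth* of an expression is its nesting depth of arrows. An *update* $G$ gives an expression $G_X$ for each variable $X$, and acts on valuations by simultaneous assignment.

Expressions and updates are not mixed unless we say so. A valuation over a finite order is a *word* whose letters are sets of variables.

Rescale time so that the endpoints in $\Pi$ are integers, all at most $W\ge1$. Rationals $0=r_0<\dots<r_l<1$ divide $[0,1)$ into the *cells* $\{r_0\},(r_0,r_1),\dots,\{r_l\},(r_l,1)$. An interpretation is *cellular* if it is constant on each integer translate of each cell. Its *slice* $j$ is its restriction to $[j,j+1)$.

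We encode slices $j-W,\dots,j-1$ by a word $w_j$ with one position per cell. A variable $O$ marks the open cells. For each atom $P$ and $1\le i\le W$, a variable $(P,i)$ marks the cells where $P$ holds in slice $j-i$. For $\boxminus$-programs, it marks the cells where $P$ *fails* instead. A *window* is any word over these variables that has even length and in which $O$ marks exactly the even positions.

**Lemma 1.** For every program $\Pi$ with integer endpoints, there is a computable length-preserving map $G_\Pi$ on windows with the following properties.

- (a) If the $r_i$ include the fractional parts of all endpoints in $D$, then $\Pi(D)$ is cellular. It satisfies $w_{j+1}=G_\Pi(w_j)$ whenever all facts of $D$ lie before $j$.
- (b) Every window on a cycle of $G_\Pi$ is the word $w_0$ of $\Pi(D)$ for some $D$ whose facts lie before 0.
- (c) For $\Diamond$-programs and $\boxminus$-programs, $G_\Pi$ is given by an update that is computable in primitive recursive time.

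The next lemma is the core of the upper bound. Its number $p$ does not depend on the length of the word.

**Lemma 2.** From an update $G$ one can compute, in Ackermannian time, an Ackermannian integer $p\ge1$ such that $G^p(w)=w$ for every word $w$ on a cycle of $G$.

The proof cuts $w$ into boundedly many blocks, each of which is a single position or contains all its letters many times over. For a long time, the blocks interact only through a finite summary. Dickson's lemma, applied within each block, then gives two times at which the later word is contained in the earlier one. On a cycle, containment forces equality.

**Theorem 1.** Every ground bounded $\Diamond$-program or $\boxminus$-program has a uniform period that is computable and at most Ackermannian in the size of the program.

For programs with variables, the period can be chosen to depend on the data only through the number of constants.

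**Corollary 1.** Let $\Pi$ be a DatalogMTL$_\Diamond$ or DatalogMTL$_\boxminus$ program, possibly with variables and unbounded intervals. For every $c$, some $p$ is a period of $\Pi(D)$ for all databases $D$, bounded or not, with at most $c$ constants.

## 4 Long Periods

For the lower bounds, we use a small imperative language.

**Definition 3.** *Commands* are built from assignments $X:=E$, outputs $\mathsf{emit}\ \ell$ with $\ell\in\{\mathtt a,\mathtt b,\mathtt c\}$, finite sequences of commands, and
$$\mathsf{case}\ E_1:\gamma_1\mid\dots\mid E_r:\gamma_r.$$
The last form executes $\gamma_i$ if $E_i$ is the only non-empty guard, and *fails* if there is no such $i$. One execution of a command may emit at most one letter. A command is *mixed* if it uses mixed expressions.

A *run* of a command executes it infinitely often without failure, starting from any valuation over any non-empty linear order. The run is *periodic* if its sequence of valuations is periodic.

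**Lemma 3.** From a possibly mixed command $\gamma$ one can compute, in primitive recursive time, a program $\Pi$ with integer endpoints and the following properties.

- (a) If $\gamma$ has no periodic run, then $\Pi$ is stabilising.
- (b) If $\gamma$ has a periodic run over a finite order, with least period $m$, then some $\Pi(D)$ is not eventually constant and has no period below $m$.

If $\gamma$ is not mixed, then $\Pi$ can be chosen to be a $\Diamond$-program, and it can also be chosen to be a $\boxminus$-program.

We represent a number $m\ge1$ by the word
$$\tau_m=\mathtt a^{m-1}\mathtt b\ \mathtt a^{m-2}\mathtt b\ \cdots\ \mathtt a^{0}\mathtt b\ \mathtt c.$$

**Definition 4.** A command *generates* a set $\mathcal M$ of positive integers if two conditions hold. For each $m\in\mathcal M$, it has a run over a finite order with output $\tau_m^\omega$. The output of each of its periodic runs ends in $\tau_m^\omega$ for some $m\in\mathcal M$.

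### 4.1 One Kind of Operator

Expressions can shorten a final segment of a word from the left, and an initial segment from the right. To isolate a position in this way, one has to know how often to shorten each segment. The stream $\tau_m^\omega$ supplies these counts for $m$ positions. A machine that reads it can therefore visit $m$ regions in turn and run a separate machine in each. Chaining those machines climbs one level of the Ackermann hierarchy.

**Lemma 4.** From $n\ge1$ one can compute, in primitive recursive time, a command that is not mixed and generates $\{\mathrm{Ack}(n)\}$.

**Theorem 2.** From $n\ge1$ one can compute, in primitive recursive time, a ground bounded $\Diamond$-program and a ground bounded $\boxminus$-program whose uniform periods are all at least $\mathrm{Ack}(n)$.

### 4.2 Both Operators

Mixed expressions define the successor of a position, so they need no supply of counts.

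**Lemma 5.** Some mixed command generates the set of all positive integers.

**Theorem 3.** There is a ground bounded DatalogMTL$^{FP}$ program $\Pi$ such that, for every $m$, some $\Pi(D)$ has no period below $m$.

Thus the period formula of [1] has no primitive recursive replacement in either single-operator fragment, and no data-independent replacement for DatalogMTL$^{FP}$. The eventual periodicity of each individual model is unaffected.

## 5 Deciding Eventual Constancy

Lemma 2 reduces stabilisation to a first-order question about finite words. Satisfiability of first-order sentences over finite words is decidable in primitive recursive time, by translation to automata [3].

**Algorithm 1.** *Input:* a $\Diamond$-program or $\boxminus$-program $\Pi$.

1. Rescale $\Pi$ to integer endpoints and compute the update $G$ of Lemma 1(c).
2. Compute the number $p$ of Lemma 2.
3. Build a first-order sentence about a word $w$ with three conjuncts: $w$ is a window; $G^p(w)=w$; and, for some atom $P$, the values of $(P,1)$ in $w,G(w),\dots,G^{p-1}(w)$ are neither all empty nor all full.
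4. Answer "stabilising" if and only if no finite word satisfies this sentence.

**Theorem 4.** Deciding whether a ground bounded $\Diamond$-program is stabilising is ACK-complete. The same holds for ground bounded $\boxminus$-programs.

For hardness, we use the stream of Lemma 4 to operate a tape on which a counter machine is run and restarted. Using Lemma 5 instead removes the bound on the tape.

**Theorem 5.** Deciding whether a ground bounded DatalogMTL$^{FP}$ program is stabilising is $\Pi^0_1$-complete, and hence undecidable.

## 6 Related Work

The three model types and the two single-operator fragments are taken from [1]. The closest exact result is the analysis of finite materialisability by Wałęga, Zawidzki and Cuenca Grau [16], which concerns type (i). Periodic models of temporal rules go back to Chomicki and Imieliński [4]. Wałęga et al. [17] compute the periods for a given bounded program and database. Fragments with restricted operators have also been studied for their data complexity [14]. We know of no earlier proof that uniform periods exist for these two fragments, and of no earlier decidability or hardness result for stabilisation.

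Several of our tools are known. The cells are the ruler intervals of [13]. Example 1 uses the standard antichain construction for monotone Boolean networks; see [10]. Van der Meyden [11] applied well-quasi-orders to monadic existential positive queries over linear orders, which suggested that Lemma 2 might hold.

Our proof of that lemma uses Hébrard's arch factorisation [8], the distinction between rich and poor words as in [9], and the usual counting argument for controlled bad sequences [6]. Making all atoms true upon an error is a device from undecidability proofs for Datalog boundedness [7]. The induction in Lemma 4 is in the spirit of the amplifiers used for vector addition systems [5].

## 7 Conclusion

For ground bounded forward-propagating programs, either operator alone gives uniform periods and decidable stabilisation, both at Ackermannian cost. The two operators together give neither. We have not settled the single-operator decision problem in the presence of variables or unbounded intervals. We also leave open how far the bounds drop for the temporal linear and union-free programs of [1].

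## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** For cells, write $y\prec x$ if $y<x$, or if $y=x$ and $x$ is open. Each interval of $\Pi$ is a finite union of points $\{i\}$ and intervals $(i,i+1)$. In a cellular interpretation, at cell $x$ of slice $j$:

- $\Diamond_{[i,i]}Q$ holds iff $Q$ holds at $x$ in slice $j-i$.
- $\Diamond_{(i,i+1)}Q$ holds iff $Q$ holds at some $y\prec x$ in slice $j-i$, or at some $y\succ x$ in slice $j-i-1$.

Also, $\boxminus_\varrho Q$ fails iff $\Diamond_\varrho\neg Q$ holds. So the truth of bodies does not depend on the values of the $r_i$.

Given a window, consider the cellular choices of a next slice that satisfy all rules throughout that slice. Since bodies are monotone, there is a least choice, and it is computable. Let $G_\Pi$ append this slice and drop the oldest one.

(a) An increasing bijection of $\mathbb Q$ that commutes with $t\mapsto t+1$ and fixes every $r_i$ preserves $D$ and all relations $t-t'\in\varrho$. It therefore preserves $\Pi(D)$. These bijections act transitively on each open cell, so $\Pi(D)$ is cellular.

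Suppose the facts lie before $j$. Take $\Pi(D)$ before time $j$, then the least choice of slice $j$, and then make all atoms true. This is a model of $\Pi$ and $D$, so the least choice contains slice $j$ of $\Pi(D)$. That slice is itself a choice, so the two are equal.

(b) Let $w$ lie on a cycle, and choose numbers $r_i$ giving $|w|$ cells. The cycle, repeated in both directions, is the sequence of windows of a periodic cellular model $\mathfrak M$ of $\Pi$ with $w_0=w$. Let $D$ be the restriction of $\mathfrak M$ to $[-W,0)$. Then $D\subseteq\Pi(D)\subseteq\mathfrak M$, so $\Pi(D)$ also has $w_0=w$.

(c) Call a first-order formula *positive* if it is built from $<$, $=$ and variable memberships using $\wedge$, $\vee$, $\exists$ and truth constants. Every positive $\varphi(x)$ is equivalent to an expression. To see this, put it in prenex disjunctive form and split according to the relative order of all its first-order variables. Each disjunct describes a chain of labelled points through $x$. It can be written as
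$$E_0\cap{\uparrow}(E_{-1}\cap{\uparrow}(\cdots))\cap{\downarrow}(E_1\cap{\downarrow}(\cdots)),$$
where each $E_i$ is an intersection of variables. It thus suffices to define the new slice by positive formulas.

Let $\Pi$ have $n$ atoms. By the description of bodies above, the encoding $(Y_P)_P$ of the new slice solves a system $Y_P(x)\leftrightarrow\Phi_P(x)$. Here $\Phi_P$ is a positive Boolean combination of formulas $Y_Q(x)$, formulas $\exists y\prec x\,Y_Q(y)$, and positive formulas about the window. The encoding is the least solution for a $\Diamond$-program. For a $\boxminus$-program it is the greatest solution, because it records failure.

*Least solution.* Take a smallest derivation tree of $Y_P(x)$. Along a branch, cells never increase and no assertion repeats. Nor does a branch use $\exists y\prec x\,Y_Q(y)$ twice with the same $Q$, since the second witness could replace the first. A branch therefore has at most $n(n+1)$ nodes. Unfolding the system that many times gives a positive formula.

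*Greatest solution.* Call $Y$ *supported* if $Y_Q(z)$ implies $\Phi_Q(z)$ for all $Q$ and $z$. The greatest solution is the union of all supported families. A supported family stays supported when restricted to $x$ and the leftmost cells of the non-empty sets $Y_Q$, since those cells supply all existential witnesses.

Hence $Y_P(x)$ holds iff it holds in a supported family on at most $n+1$ cells. This is a positive condition: quantify the cells and take the disjunction over their labellings by sets of atoms.

All these translations are primitive recursive. ∎

**Proof of Lemma 2.** Let $G$ have $v$ variables and depth at most $d\ge1$, and put $s=2^v$. Let $w$ lie on a cycle. In this proof, write $w_t=G^t(w)$. These words have the same positions, and the *letter* of a position always means its letter in $w$. We compare valuations by inclusion in every variable, so that $G$ is monotone.

We prove four claims and then combine them. For an increasing function $h$ with $h(x)>x$ on the positive integers, define
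$$h^{[0]}(x)=x,\qquad h^{[e+1]}(x)=(h^{[e]}\circ h)^{x+1}(x).$$

**Claim I.** Start with at most $x$ tokens, with ranks in $\{1,\dots,e\}$. A move replaces one token by any number of tokens of smaller rank. Suppose $n$ moves are made, and at most $h^i(x)$ tokens are present after move $i$. Then $h^n(x)\le h^{[e]}(x)$. In particular, $n<h^{[e]}(x)$.

We use induction on $e$. For $e=0$ there are no moves. Otherwise, at most $x$ moves remove a token of rank $e$. They separate at most $x+1$ stretches of moves on smaller ranks. Applying the induction hypothesis to each stretch proves the claim.

Every non-empty word $u$ factors as $u_1\cdots u_ru'$, where each *arch* $u_i$ is the shortest prefix of the remaining word that contains all letters of $u$, and the *rest* $u'$ lacks some letter. Call $u$ *$R$-rich* if $r\ge R$. An arch without its last position has fewer distinct letters than $u$.

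**Claim II.** Let $R$ be a positive increasing function and $h(x)=x+2R(x)$. Then $w$ can be cut into $k\le h^{[s+1]}(1)$ blocks, each of which is a single position or is $R(k)$-rich.

Start with one block. Suppose there are $k$ blocks, and one of them is neither a single position nor $R(k)$-rich. Cut it into its arches and its rest, cut the last position off each arch, and discard empty pieces. This leaves at most $h(k)$ blocks.

Give single positions rank 1, and give any other block rank one more than its number of distinct letters. Each step is then a move as in Claim I, which gives both termination and the bound.

A *jump* extends a prefix of a block up to and including the next occurrence of some letter in that block. A prefix has *cost* at most $n$ if it is reached from the empty prefix by at most $n$ jumps. Suffixes are treated symmetrically.

**Claim III.** The prefixes of a word $u$ with at most $s$ distinct letters have addresses in $\mathbb N^s$ such that longer prefixes have lexicographically larger addresses, and a prefix of cost at most $n$ has all entries at most $2n$.

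We use induction on $s$, giving the empty prefix the zero address. Write a prefix as $u_1\cdots u_i\alpha$ with $i$ maximal. Let $u''$ be $u_{i+1}$ without its last position, or the rest if $i=r$. Then $\alpha$ is a prefix of $u''$, which has at most $s-1$ distinct letters. The address is $i$ followed by the address of $\alpha$ in $u''$. This respects the order of prefixes.

By the same induction, a jump raises the largest entry by at most 2. If the jump stays in $u''$, it is a jump in that word. Otherwise $i$ grows by at most 2, because every arch contains every letter. The new $\alpha$ is then empty or one jump from empty, so its entries are at most 2. This proves the claim.

A *class* is a non-empty set consisting of all positions of one block that carry a given letter.

**Claim IV.** Suppose all blocks are single positions or $R$-rich, and $2n<R$. Evaluate expressions of depth at most $n$ on $w$.

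1. On each class $C$ of a rich block, the value is empty, or is $C$ minus a prefix and a suffix of cost at most $n$.
2. The classes met by a compound expression are determined by its outer operation and the classes met by its arguments.

A prefix of cost at most $n$ lies within the first $n$ arches. A suffix of cost at most $n$ lies within the last $n$ arches and the rest. Removing both leaves arch $n+1$ intact, so a set of the second kind in (1) is non-empty.

Now use induction on expressions. Variables and constants are constant on each class. For a union or intersection of two sets of the second kind, take the shorter or longer prefixes and suffixes, respectively. In particular, an intersection meets a class iff both arguments do. This also holds for single positions.

Consider ${\uparrow}E$ on a block $B$. If $E$ meets an earlier block, the value contains $B$. Otherwise it misses $B$, unless $B$ is rich and $E$ meets $B$. In that case, let $y$ be the first position of $E$ in $B$. By (1) for the class of $y$ and depth $n-1$, the prefix ending at $y$ has cost at most $n$. The value on $B$ is $B$ minus this prefix, so it meets every class of $B$. The case ${\downarrow}E$ is symmetric, and the claim follows.

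**Combining the claims.** Put $e=2vs^2$ and $g(x)=2x$, and define
$$J(k)=g^{[e+1]}(2de\,2^{vsk}),\qquad T(k)=(J(k)+J(k)!)\,2^{vsk},\qquad R(k)=2dT(k)+1.$$
Cut $w$ into $k$ blocks by Claim II, and write $J=J(k)$ and $T=T(k)$.

Let $\sigma_t$ be the set of pairs $(X,C)$ such that variable $X$ meets class $C$ in $w_t$. For $t<T$, a subexpression of $G$ evaluated on $w_t$ is an expression of depth at most $dT$ evaluated on $w$. By Claim IV, $\sigma_t$ determines which classes it meets. This has two consequences.

First, $\sigma_{t+1}$ is a fixed function of $\sigma_t$. There are at most $2^{vsk}$ possible values. Hence some $q$ with $1\le q\le2^{vsk}$ satisfies $\sigma_{t+q}=\sigma_t$ whenever $q\le t\le T-q$.

Second, for each block $B$, the restriction $w_{t+1}|_B$ is obtained from $w_t|_B$ by a monotone map that depends only on $B$ and $\sigma_t$. This map evaluates $G$ on $B$ alone, replacing ${\uparrow}E$ or ${\downarrow}E$ by $B$ whenever $\sigma_t$ says that $E$ meets an earlier or later block, respectively.

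Fix a rich block $B$, and let $z_j=w_{jq}|_B$ for $1\le j\le J+J!$. By the two consequences, $z_{j+1}=\Gamma(z_j)$ for a single monotone map $\Gamma$.

Describe $z_j$ by a vector $a_j\in\mathbb N^e$. For each variable and each class of $B$ that it meets, list the addresses of the prefix and suffix from Claim IV. Fill the other coordinates with zeros. The classes met do not depend on $j$, so $a_i\le a_j$ coordinatewise implies $z_j\subseteq z_i$. By Claim III, the entries of $a_j$ are at most $2djq$.

We show that $a_i\le a_j$ for some $i<j\le J$. Suppose not. A *slab* is a subset of $\mathbb N^e$ obtained by fixing some coordinates, and its rank is one more than the number of free coordinates. Starting from $\mathbb N^e$, we maintain slabs that cover every vector not above a previously seen $a_i$.

At step $j$, some slab contains $a_j$. Replace it by the slabs that fix one further coordinate to a value smaller than that coordinate of $a_j$. There are at most $2dejq$ of these. After $j$ steps, there are at most
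$$1+deq\,j(j+1)\le g^j(2de\,2^{vsk})$$
slabs. Claim I allows fewer than $J$ steps, a contradiction.

So $z_j\subseteq z_i$ for some $i<j\le J$. Monotonicity of $\Gamma$ gives $z_{n+j-i}\subseteq z_n$ for all $n\ge i$ within the range of indices. Since $j-i$ divides $J!$, we get $z_{J+J!}\subseteq z_J$. For a single-position block, the corresponding restrictions are equal, because $\sigma$ determines them.

With $t=Jq$ and $p'=J!\,q$, we have shown $w_{t+p'}\subseteq w_t$. Hence $w_t\supseteq w_{t+p'}\supseteq w_{t+2p'}\supseteq\cdots$. As $w$ lies on a cycle, this sequence returns to $w_t$, so it is constant. Thus $G^{p'}(w)=w$.

We have $p'\le T(K)$, where $K=h^{[s+1]}(1)$ is the bound of Claim II. So $p=T(K)!$ works for all $w$.

It remains to estimate $p$. Let $F_0(x)=x+1$ and $F_{c+1}(x)=F_c^{x+1}(x)$. On positive arguments, a composition of two functions bounded by $F_c$ is bounded by $F_{c+1}$. Therefore $h\le F_c$ implies $h^{[e]}\le F_{c+2e}$. Applying this to $J$ and then to $K$ gives $p\le F_c(1)$, with $c$ elementary in the size of $G$. This is Ackermannian [12, Section 4.1.1], as is the time needed to evaluate the definitions. ∎

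**Proof of Theorem 1.** Multiply time by a common denominator of the endpoints in $\Pi$, and take $p$ from Lemmas 1(c) and 2. For a given $D$, the words $w_j$ have a fixed length and eventually evolve by $G_\Pi$, so they enter a cycle. Thus $w_{j+p}=w_j$ for all large $j$. Scaling back gives a uniform period. ∎

**Proof of Corollary 1.** Up to renaming constants, there are finitely many groundings to consider. So let $\Pi$ be ground, with integer finite endpoints. The argument that $\Pi(D)$ is cellular still applies.

A body with an unbounded interval changes its truth value at most once. From some time on, these bodies and the facts of $D$ are therefore constant. Let $\Pi'$ consist of the bounded rules of $\Pi$, together with an empty-bodied rule for each atom that $D$ or an unbounded rule asserts from then on.

A late slice of $\Pi(D)$ satisfies $\Pi'$. Any smaller choice of that slice satisfying $\Pi'$ would also satisfy $\Pi$ and $D$. As in Lemma 1(a), the windows eventually evolve by $G_{\Pi'}$. There are finitely many possible programs $\Pi'$, and the product of their numbers from Lemma 2 is a period. ∎

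### A.2 Proofs for Section 4

We first record three programming conventions.

*Tests.* Write $\mathsf{skip}$ for the empty sequence and $\mathsf{fail}$ for a case with no guards. Each command below succeeds exactly under the stated condition.

| Condition | Command |
|---|---|
| $E\ne\emptyset$ | $\mathsf{case}\ E:\mathsf{skip}$ |
| $E=\emptyset$ | $\mathsf{case}\ I:\mathsf{skip}\mid E:\mathsf{fail}$ |
| $E$ is a singleton | $\mathsf{case}\ E:\mathsf{skip}\mid E\cap{\uparrow}E:\mathsf{fail}$ |
| $E=I$ (mixed) | $\mathsf{case}\ E\cap{\Uparrow}E\cap{\Downarrow}E:\mathsf{skip}$ |

*Finite control.* A register with finitely many values uses one variable per value. It is written by setting one variable to $I$ and the others to $\emptyset$. It is read by a case on these variables.

*Restriction.* Let $B,B'$ be variables that do not occur in $\gamma$. The command $\gamma[B,B']$ first tests $B\neq\emptyset$. It then executes $\gamma$ with every subexpression intersected with $B$, and with $X\cap B'$ added to each value assigned to $X$. If $\gamma$ is mixed, it also tests that a fresh variable $\bar B$ is the complement of $B$, and adds $\bar B$ to the restricted argument of each ${\Uparrow}$ and ${\Downarrow}$.

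When $B$ and $B'$ are disjoint, $\gamma[B,B']$ acts as $\gamma$ on the suborder $B$ and changes nothing on $B'$. We write $\gamma[B]$ when $B'$ is replaced by $\emptyset$.

**Proof of Lemma 3.** Replace $\gamma$ by $\gamma[B]$ for a fresh $B$, and work over $I=(0,1)\cap\mathbb Q$. A periodic run of the new command gives one of the old command on the suborder $B$. Conversely, a periodic run of the old command over a finite order embeds in $I$ with the same least period, and all variables are then finite or cofinite.

**Step 1: removing control flow.** We construct an update $G$ and expressions $\mathit{Live}$ and $\mathit{Err}$, mixed only if $\gamma$ is. The command succeeds iff $\mathit{Live}\ne\emptyset$ and $\mathit{Err}=\emptyset$, and its effect is then $G$.

Let $[E]=E\cup{\uparrow}E\cup{\downarrow}E$, which is $I$ if $E$ is non-empty and is empty otherwise. Assignments, outputs and $\mathsf{skip}$ have the evident $G$, with $\mathit{Live}=I$ and $\mathit{Err}=\emptyset$. For a sequence of two commands, take
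$$G=G_2\circ G_1,\qquad \mathit{Live}=[\mathit{Live}_1]\cap(\mathit{Live}_2\circ G_1),\qquad \mathit{Err}=\mathit{Err}_1\cup(\mathit{Err}_2\circ G_1).$$
For a case, take
$$G_X=\bigcup_i\big([E_i]\cap (G_i)_X\big),\qquad \mathit{Live}=\bigcup_i\big([E_i]\cap\mathit{Live}_i\big),$$
$$\mathit{Err}=\bigcup_{i<j}\big([E_i]\cap[E_j]\big)\ \cup\ \bigcup_i\big([E_i]\cap\mathit{Err}_i\big).$$

**Step 2: temporal equations.** Let $L$ be the largest depth of these expressions plus 2. We use an atom for each variable, a clock atom $K$, and an atom $\mathit{Bad}$. Put
$$\mathit{In}_h=\Diamond_{(h,h+1)}K,\qquad \mathit{Out}_h=\Diamond_{[h+1,h+L]}K.$$
Translate an expression $E$ to a formula $\langle E\rangle_h$ by turning $\cap,\cup$ into $\wedge,\vee$ and setting
$$\begin{aligned}
\langle X\rangle_h&=\Diamond_{[h,h]}X,\qquad \langle I\rangle_h=\mathit{In}_h,\qquad \langle\emptyset\rangle_h=\mathit{In}_h\wedge\mathit{Out}_h,\\
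\langle{\uparrow}E\rangle_h&=\mathit{In}_h\wedge\Diamond_{(1,2)}\langle E\rangle_{h-1},\\
\langle{\downarrow}E\rangle_h&=\mathit{In}_h\wedge\Diamond_{(0,1)}\langle E\rangle_{h-1},\\
\langle{\Uparrow}E\rangle_h&=\mathit{In}_h\wedge\boxminus_{(1,2)}(\langle E\rangle_{h-1}\vee\mathit{Out}_{h-1}),\\
\langle{\Downarrow}E\rangle_h&=\mathit{In}_h\wedge\boxminus_{(0,1)}(\langle E\rangle_{h-1}\vee\mathit{Out}_{h-1}).
\end{aligned}$$
Consider the following equations, with one of the last kind for each variable $X$:
$$\begin{aligned}
\mathit{Bad}&=\Diamond_{[1,2]}\big(\mathit{Bad}\vee\langle\mathit{Err}\rangle_L\vee(K\wedge\Diamond_{(0,L)}K)\big),\\
K&=\Diamond_{[1,1]}\mathit{Bad}\vee\big(\Diamond_{[L,L]}K\wedge\Diamond_{(0,L)}\langle\mathit{Live}\rangle_L\big),\\
X&=\Diamond_{[1,1]}\mathit{Bad}\vee\big(\mathit{In}_L\wedge\langle G_X\rangle_L\big).
\end{aligned}$$
Every atom on a right-hand side is read with delay at least 1. A *solution* is an interpretation that is cellular for some choice of cells, is periodic on all of $\mathbb Q$, and satisfies the equations at all times.

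**Step 3: the program.** Introduce a fresh atom for each compound subformula. Define it by one rule for a conjunction or temporal operator, and by one rule per disjunct for a disjunction. Add a rule from each right-hand side to its left-hand side. Call the result $\Pi$. We show that the models $\Pi(D)$ have the same tails as the solutions, where fresh atoms take the values of their subformulas.

After the facts of $D$ end, an atom of $\Pi(D)$ holds exactly when the body of one of its rules holds. So the equations hold at all late times. By Lemma 1(a), $\Pi(D)$ is eventually periodic. Extending its periodic part backwards gives a solution.

Conversely, let $\mathfrak M$ be a solution. Let $D$ be its restriction to $[-W',0]$, where $W'$ is the sum of all right endpoints in the equations. Since $\mathfrak M$ is a model, $\Pi(D)\subseteq\mathfrak M$. Suppose the two agree on $[-W',t]$ for some $t\ge0$. As all delays are at least 1, they agree on $[-W',t+1]$, first for the left-hand sides and then for the fresh atoms. So they agree at all positive times.

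**Step 4: the solutions.** If $\mathit{Bad}$ holds at $t$, it holds on $[t+j,t+2j]$ for every $j\ge1$. By periodicity it holds always, and the solution is constant.

Suppose $\mathit{Bad}$ never holds. Then $K$ at $t$ implies $K$ at $t-L$. Some multiple of $L$ is a period, so $K$ is $L$-periodic. Distinct points of $K$ are at least $L$ apart, since otherwise $\mathit{Bad}$ would hold. If $K$ is empty, so is every $X$, and the solution is constant. Otherwise, after a shift, $K$ holds exactly on $L\mathbb Z$.

In this last case, $\mathit{In}_h$ holds exactly on the intervals $(jL+h,jL+h+1)$, and $\mathit{Out}_h$ holds exactly outside them. Each $X$ holds only within intervals $(jL,jL+1)$. Define
$$\nu_j(X)=\{x\in I:\ X\text{ holds at }jL+x\}.$$

By induction on $E$, the formula $\langle E\rangle_h$ holds exactly at the times $jL+h+x$ with $x\in E(\nu_j)$. For the arrows, the delay from $jL+h-1+y$ to $jL+h+x$ lies in $(1,2)$ iff $y<x$, and in $(0,1)$ iff $y>x$. Other values of $j$ do not interfere, because $L\ge2$.

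The equations therefore say precisely that $\mathit{Err}(\nu_j)=\emptyset$, $\mathit{Live}(\nu_j)\ne\emptyset$ and $\nu_{j+1}=G(\nu_j)$ for all $j$. A non-constant solution thus yields a periodic run, which proves (a).

An embedded periodic run of least period $m$ yields a solution with $K=L\mathbb Z$. This solution is not constant, and its periods are multiples of $mL$. This proves (b).

If $\gamma$ is not mixed, $\Pi$ is a $\Diamond$-program. Exchanging $\wedge$ with $\vee$ and $\Diamond$ with $\boxminus$ in the equations complements their solutions. Step 3 applies to the new equations and gives the required $\boxminus$-program. ∎

**Proof of Lemma 4.** A *machine* has one command for each input letter $\mathtt a,\mathtt b,\mathtt c$. A run on an infinite input executes the corresponding commands without failure, from any valuation. A machine *realises* $f$ if, for every $m\ge1$:

- it has a run over a finite order with input $\tau_m^\omega$ and output $\tau_{f(m)}^\omega$;
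- every run whose input ends in $\tau_m^\omega$ has an output ending in $\tau_{f(m)}^\omega$.

Our machines share the following *scanner*. The variable $S$ is never assigned. We write $E^+=S\cap{\uparrow}E$ and $E^-=S\cap{\downarrow}E$. The commands *visit* and *finish* do not assign the scanner's variables.

- On $\mathtt a$: $Z:=Z^-$.
- On $\mathtt b$: $B:={\uparrow}U\cap{\downarrow}Z$; $B':={\downarrow}(Z^-)\cup{\uparrow}(U^+)$; *visit*; $U:=U^+$; $Z:=S$.
- On $\mathtt c$: test that $U$ is a singleton; *finish*; $U:=S$; $Z:=S$.

**Claim I.** Start with $U=Z=S$, as is the case after any $\mathtt c$, and read $\tau_m$. The singleton test succeeds iff $S$ has exactly $m+1$ elements $s_0<\dots<s_m$. In that case, at the $i$-th visit, $B$ is the *gap* $\{x:s_{i-1}<x<s_i\}$, and $B'$ is disjoint from $B$ and contains all other gaps.

Each $\mathtt b$ removes the least element of $U$ if there is one, and changes $U$ in no other way. If one element remains after $m$ such steps, then $S$ is finite and has $m+1$ elements. The converse is immediate.

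At the $i$-th $\mathtt b$ we have $U=\{s_{i-1},\dots,s_m\}$. The preceding $m-i$ letters $\mathtt a$ have left $Z=\{s_0,\dots,s_i\}$. So $B$ is the stated gap and $B'=\{x:x<s_{i-1}\text{ or }x>s_i\}$. This proves the claim.

Keep one finite register in each gap, accessed through restriction to $B,B'$. The scanner then implements any finite automaton that makes repeated left-to-right *passes* over a tape of $m$ cells and is told when each pass ends.

**Claim II.** Some machine realises $m\mapsto2m$.

With two tracks, two passes simulate one pass over $2m$ cells. Each of these cells is marked or unmarked. In a normal pass, the automaton marks the first unmarked cell, emits $\mathtt a$ at every later cell, and emits $\mathtt b$ at the end. If it finds no unmarked cell, it emits $\mathtt c$ instead and spends the next pass erasing all marks.

From an unmarked tape, the output is $\tau_{2m}^\omega$. From any tape and control state, a complete erasing pass eventually occurs. This proves the claim.

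**Claim III.** If a machine $N$ realises $f$, then a machine of size $O(|N|)$ realises $m\mapsto f^m(1)$.

Use a fresh scanner and a register *carry*, which holds a letter or is blank. Before each pass, finite control loads the carry with the next letter of $\tau_1^\omega=(\mathtt{bc})^\omega$.

If the carry is blank, *visit* does nothing. If it holds $\ell$, then *visit* blanks it and executes $N$'s command for $\ell$, restricted to $B,B'$. In this command, each output is replaced by an unrestricted write of that letter to the carry. The command *finish* emits the carry unless it is blank, and reloads it.

By Claim I, once the input has settled into $\tau_m^\omega$, each of the $m$ gaps runs its own copy of $N$. The input of the first copy ends in $\tau_1^\omega$, and every later copy reads the output of its predecessor. By induction on $i$, the output of copy $i$ ends in $\tau_{f^i(1)}^\omega$. This gives the second condition.

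For the first condition, take finite initial valuations on which $N$ turns $\tau_{f^{i-1}(1)}^\omega$ into $\tau_{f^i(1)}^\omega$, for $i=1,\dots,m$. Place them in order between $m+1$ elements of $S$. Start with $U=Z=S$ and with the first letter of $\tau_1^\omega$ in the carry. This proves the claim.

Claims II and III give a machine of size $2^{O(n)}$ that realises $A_n$. Feed it $\tau_n^\omega$ from a finite control that cycles through $\tau_n$. The resulting command generates $\{\mathrm{Ack}(n)\}$. ∎

**Proof of Lemma 5.** For a singleton $H$, put
$$\mathit{next}(H)={\uparrow}H\cap{\Uparrow}(H\cup{\downarrow}H),\qquad \mathit{last}(H)=H\cap{\Downarrow}\emptyset.$$
The first set consists of the successor of $H$, if there is one. The second is non-empty iff $H$ is the last position. Likewise, ${\Uparrow}\emptyset$ consists of the first position, if there is one.

The command tests that $H$ and $H'$ are singletons, and then acts according to one of two control states.

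1. If $\mathit{next}(H')$ is non-empty, assign it to $H'$ and emit $\mathtt a$. If $\mathit{last}(H')$ is non-empty, emit $\mathtt b$ and enter state 2.
2. If $\mathit{next}(H)$ is non-empty, assign it to $H$. If $\mathit{last}(H)$ is non-empty, emit $\mathtt c$ and reset $H:={\Uparrow}\emptyset$. In both cases, set $H':=H$ and enter state 1.

Each item is a single case command, so it fails if neither alternative applies. On an order with $m$ elements, starting in state 1 with both variables at the first position, the output is $\tau_m^\omega$.

In a periodic run, $H'$ cannot move right forever, so state 2 recurs. For the same reason, $H$ is reset infinitely often. Between two resets, it passes from the first position to the last by finitely many successor steps. So the order is finite, and the output ends in some $\tau_m^\omega$. ∎

**Proof of Theorems 2 and 3.** A run over a finite order has a periodic suffix. If its output is $\tau_m^\omega$, then every period of that suffix is at least $m$. Indeed, each valuation determines what is emitted in its step, and consecutive letters $\mathtt c$ are at least $m$ steps apart. Now apply Lemma 3(b) to the commands of Lemmas 4 and 5, respectively. ∎

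### A.3 Proofs for Section 5

**Proof of Theorems 4 and 5.**

*Upper bounds.* By Lemma 1(a) and (b), a program fails to be stabilising iff $G_\Pi$ has a cycle of windows along which some variable $(P,1)$ is neither always empty nor always full. This condition is recursively enumerable, so stabilisation is in $\Pi^0_1$.

For $\Diamond$-programs and $\boxminus$-programs, Lemma 2 shows that such a cycle exists iff the sentence in Algorithm 1 is satisfiable. Building and deciding this sentence takes time primitive recursive in $p$ and the size of $G$. A primitive recursive function of an Ackermannian bound is again Ackermannian [12], so the problem is in ACK.

*Lower bounds.* Let $M$ be a deterministic counter machine with increments and test-and-decrement instructions, started with all counters zero. Whether $M$ halts is $\Sigma^0_1$-complete. Whether it halts within $\mathrm{Ack}(n)$ steps, given $M$ and $n$, is ACK-hard, because counter machines simulate Turing machines with elementary overhead.

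Using the scanner, we build a machine $N_M$. Its tape has one track per counter and one track for counting steps. The value of a track is its number of marked cells, and the state of $M$ is kept in finite control.

Each pass executes one instruction of $M$ and increments the step track. An increment marks the first unmarked cell, and fails if there is none. A test-and-decrement unmarks the first marked cell, or reports zero at the end of the pass. When $M$ is in its halting state, the pass instead erases all tracks and restarts $M$.

If $M$ halts within $m$ steps, then $N_M$ has a run on $\tau_m^\omega$ over a finite order. Conversely, consider any run whose input ends in $\tau_m^\omega$. By Claim I in the proof of Lemma 4, the tape has $m$ cells, so the step track forces infinitely many restarts. Between two late consecutive restarts, $M$ runs from its initial configuration and halts within $m$ steps.

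Now let $\gamma$ generate $\mathcal M$, with variables disjoint from those of $N_M$, and let $B_1,B_2$ be fresh. In $\gamma[B_1]$, replace each $\mathsf{emit}\ \ell$ by $N_M$'s command for $\ell$, restricted to $B_2$. Call the result $\gamma_M$.

A periodic run of $\gamma_M$ contains a periodic run of $\gamma$ and a run of $N_M$ on its output. So $M$ halts within $m$ steps for some $m\in\mathcal M$. Conversely, if $M$ does so, concatenating the two finite orders gives a run of $\gamma_M$ over a finite order. This run has a periodic suffix.

The program that Lemma 3 gives for $\gamma_M$ is therefore stabilising iff there is no $m\in\mathcal M$ such that $M$ halts within $m$ steps.

With $\gamma$ from Lemma 4, the command $\gamma_M$ is not mixed. Since ACK is closed under complement, we obtain ACK-hardness for both single-operator fragments. With $\gamma$ from Lemma 5, the program is stabilising iff $M$ does not halt, which gives $\Pi^0_1$-hardness. ∎
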